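# Sharp sample complexity of equivariant classification for images with correlated pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully connected network trained by gradient descent from Gaussian initialization is equivariant under rotations of its input. For this reason it can need order $d^2$ samples on a task with $d$ pixels that a convolutional network learns from $O(1)$ samples. That separation is known for white noise images. We determine what becomes of it when pixels are correlated, so that the images themselves carry information about the coordinate system. For Gaussian inputs with an arbitrary covariance, we bound the sample complexity of rotation equivariant learning from above and below by counts of nearly equal eigenvalues. For a Markov random field with an inverse-square power spectrum, the complexity at error $\varepsilon$ is $(d/\varepsilon)^{3/2}$, up to powers of $\log(1/\varepsilon)$. The lower bound holds for a two-layer convolutional target, and the exponent cannot be raised by any smooth target. In the same model, permutation equivariance costs only order $\log d$ samples.

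## 1. Introduction

Image classification is the standard example of a problem in which architecture matters: convolutional networks generalize from far fewer examples than fully connected ones. A wide fully connected network can represent a convolutional one, so an explanation has to involve the training algorithm. Ng [12] observed that many algorithms commute with rotations of the input, and derived lower bounds from this symmetry alone. Li, Zhang and Arora [10] applied the idea to fully connected networks. They considered the task of deciding which half of a Gaussian white noise image has more energy. Every rotation equivariant learner needs $\Omega(d^2)$ samples for it, while a convolutional network needs $O(1)$. For permutation equivariant learners, which include fully connected networks trained by Adam, they proved an $\Omega(d)$ bound on another distribution. Related results are known for isotropic Gaussian inputs [16], for a sparse signal in white noise [7], and for uniform inputs on the cube or the sphere [1].

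Images are far from white noise. Neighbouring pixels are strongly correlated, and the power spectrum decays roughly as the inverse square of the frequency [5]. This affects the argument itself. The $d^2$ bound relies on the fact that rotating white noise does not change its law, so that the rotation must be learned from the labels. With correlated pixels, principal component analysis reveals part of the rotation without any labels. Correlations can also reveal the pixel grid, as shown experimentally in [9]. To our knowledge, it has remained open whether the separation survives for such inputs, and at what order.

In this paper we answer the question for Gaussian images. The separation from rotation equivariant learners survives, but its order falls from $d^2$ to $d^{3/2}$. The cost of permutation equivariance is only logarithmic. Our upper bound uses a two-stage classifier of a kind used in functional data analysis, for instance in [15]: estimate principal component scores, then train on them. At sample size $d^{3/2}$, individual eigenvectors in the bulk of the spectrum cannot be resolved. We show that each true score is nevertheless close to a combination of about $\sqrt d$ estimated scores, and we learn these combinations from the labels.

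Several tools come from earlier work. The spreading of sample eigenvectors over a spectral window is known in random matrix theory [2, 6, 8]. We prove the finite-sample form that we need, with no condition on the spectrum, by the resolvent method of [13]. Our lower bound follows [10] in passing to an orbit of the distribution and using an entropy argument in the spirit of [3]. Priors on small rotations were used for principal component analysis in [14]. The exponent $3/2$ comes from balancing the information in the images against the information in the labels.

Section 2 sets out the model and the classifier. Section 3 gives the bounds for a general covariance, and Section 4 evaluates them for stationary images. Section 5 concludes. The proofs of the theorems are in the Appendix.

## 2. Methodology

### 2.1 Equivariant classification models

Let $X\sim N(0,\Sigma)$ in $\mathbb R^d$, where $\Sigma$ is positive definite with eigenpairs $(\lambda_j,\psi_j)$. The standardized scores $z_j=\psi_j^\top X/\sqrt{\lambda_j}$ form a standard Gaussian vector $z$. The label is $Y=\operatorname{sign}F(z)$ for a function $F$, called the target, with $\operatorname{sign}0=1$. Write $P$ for the law of $(X,Y)$.

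A learner maps an i.i.d. sample, possibly with randomization, to a classifier $\hat g$. Its risk is the probability that $\hat g(X)\ne Y$, averaged over the sample. Let $\mathcal G$ be a group of orthogonal matrices. The learner is *$\mathcal G$-equivariant* if, for every $O\in\mathcal G$ and every sample, the classifier trained on $\{(OX_a,Y_a)\}$ and composed with $O$ has the same law as the classifier trained on $\{(X_a,Y_a)\}$. Such a learner has the same risk on $P$ as on the law of $(OX,Y)$.

Let $N_{\rm orth}(P,\varepsilon)$ be the smallest sample size at which some learner equivariant under all orthogonal matrices has risk at most $\varepsilon$ on $P$. We call these learners rotation equivariant. Define $N_{\rm perm}(P,\varepsilon)$ in the same way for permutation matrices. The learner may be designed with $P$ in mind, so these numbers measure the cost of the symmetry alone.

Throughout, put
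$$\ell=\log(1/\varepsilon),\qquad \eta=(d\varepsilon)^{-1/2}.$$
Divide $(0,\infty)$ into the *cells* $[e^{k\eta},e^{(k+1)\eta})$, $k\in\mathbb Z$. The *local multiplicity* $m_j$ is the number of eigenvalues, counted with multiplicity, in the cell containing $\lambda_j$. Set
$$\bar m=\frac1d\sum_{j=1}^d m_j,\qquad m_{\max}=\max_j m_j .$$
Thus $d\bar m$ counts the ordered pairs of eigenvalues that share a cell.

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. The positive constants $c$ and $C$ may change between occurrences.

### 2.2 A classifier based on windows of principal component scores

Let $\mathcal F$ be a finite family of candidate targets, possibly a single one. The classifier uses a mesh $\tau\in(0,1)$ and deterministic windows $I_1,\dots,I_d\subset(0,\infty)$, which are supplied by Proposition 3.1.

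**Algorithm 1.** The input is $(X_a,Y_a)_{a\le 2n}$, with $n>d$.

1. Form $\mathbf G=n^{-1}(X_a^\top X_b)_{a,b\le n}$. Compute its positive eigenvalues $\hat\lambda_1,\dots,\hat\lambda_d$ and orthonormal eigenvectors $u_1,\dots,u_d$.
2. Define the estimated scores
$$\hat z_i(x)=\frac{1}{\sqrt n\,\hat\lambda_i}\sum_{a\le n}u_{ia}X_a^\top x .$$
3. Let $\mathcal P=\{(j,i):\hat\lambda_i\in I_j\}$. Take a minimal $\tau$-net $\mathcal L$, in operator norm, of the set of $d\times d$ matrices supported on $\mathcal P$ with norm at most $8$.
4. Minimize the number of mistakes on the last $n$ observations over the classifiers
$$x\mapsto\operatorname{sign}\{F(L\hat z(x))+\beta^\top\hat z(x)+\beta_0\},\qquad F\in\mathcal F,\ L\in\mathcal L,\ \beta\in\mathbb R^d,\ \beta_0\in\mathbb R .$$

The algorithm sees the training and test images only through their inner products, so it is rotation equivariant.

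## 3. Theoretical properties

### 3.1 Assumptions on the target

Fix a constant $K\ge1$.

**Assumption 1** (Smoothness). $F$ is twice continuously differentiable, and there is a positive semidefinite $\Gamma$ with $\operatorname{tr}\Gamma\le1$ such that $(\nabla^2F(z))^2\preceq\Gamma$ for all $z$.

**Assumption 2** (Margin). $\mathbb P(|F(z)|\le t)\le Kt$ for all $t>0$.

**Assumption 3** (Global pooling). The matrix in Assumption 1 satisfies $\Gamma\preceq K^2I/d$.

**Assumption 4** (Balanced quadratic target). $F(z)=z^\top Bz/2$, where $B$ is symmetric, $\|B\|_F=1$, $\|B\|\le K/\sqrt d$, and $\sum_{j:\lambda_j=\lambda}B_{jj}=0$ for every eigenvalue $\lambda$ of $\Sigma$.

**Remark 1.** Up to scaling, Assumption 1 covers all quadratic polynomials, smooth functions of a few linear combinations of the scores, and smooth convolutional networks with global pooling (Remark 4). For $d\ge64K^2$, Assumption 4 implies the other three, after enlarging $K$ to an absolute constant if necessary. Indeed, one can take $\Gamma=B^2$, and Lemma A.1 bounds the density of $F(z)$. No condition is placed on the decay or the gaps of the eigenvalues.

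### 3.2 Upper bound on the sample complexity

Let $Z$ be the $n\times d$ matrix of true scores of $X_1,\dots,X_n$, with columns $Z_j$, and put $A_{ji}=Z_j^\top u_i/\sqrt n$. The singular value decomposition of the data matrix gives, for every test point,
$$z=A\hat z,\qquad AA^\top=Z^\top Z/n. \tag{3.1}$$
The first result says that each row of $A$ is concentrated on a short window. Define
$$b_j=\sum_{l=1}^d\frac{\eta^2}{\eta^2+\log^2(\lambda_l/\lambda_j)},\qquad \alpha=\frac d{n\eta}.$$

**Proposition 3.1.** *There are absolute constants $c_0,C$ such that the following holds when $d^{-1/2}\le\eta\le1/2$ and $\alpha\le c_0$. There are sets $I_j$, determined by $n$, $\eta$ and the spectrum, each empty or a union of five consecutive cells, with*
$$\mathbb E\,\#\{i:\hat\lambda_i\in I_j\}\le Cb_j,\qquad \mathbb E\sum_{i:\hat\lambda_i\notin I_j}A_{ji}^2\le C\Big(\alpha+\frac{b_j}{n\eta^2}\Big).$$

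**Theorem 3.2.** *Let $4/d\le\varepsilon\le1/4$, and let every $F\in\mathcal F$ satisfy Assumptions 1 and 2. There are $c,C$, depending only on $K$, such that Algorithm 1 with $\tau=c\varepsilon/\ell$ has risk at most $\varepsilon$ for every target in $\mathcal F$ whenever*
$$n\ge C\ell^2\Big\{\frac{d\,m_{\max}}\varepsilon+\Big(\frac d\varepsilon\Big)^{3/2}\Big\}+\frac{C\log|\mathcal F|}\varepsilon .$$
*Under Assumption 3, $m_{\max}$ may be replaced by $\bar m$.*

### 3.3 Lower bound on the sample complexity

Under Assumption 4, the weights $\pi_j=(B^2)_{jj}$ sum to one and are at most $K^2/d$. Let $m_{\rm med}$ be the weighted median of the local multiplicities, that is, the largest integer $m$ with $\sum_{j:m_j\ge m}\pi_j\ge1/2$.

**Theorem 3.3.** *Suppose Assumption 4 holds. There are $c,C,\varepsilon_0>0$, depending only on $K$, such that if $C/d\le\varepsilon\le\varepsilon_0$ and $m_{\rm med}\ge C$, then*
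$$N_{\rm orth}(P,\varepsilon)\ge \frac{c\,d\,m_{\rm med}}{\varepsilon\,\ell^{3}} .$$

**Remark 2.** Suppose that eigenvalues of total weight at least $3/4$ lie in an interval $[a,ae^{H}]$ with $H\ge1$. At most $3H/\eta$ cells meet this interval. Those among them with fewer than $m$ eigenvalues carry total weight at most $3HmK^2/(\eta d)$. Hence
$$m_{\rm med}\ge\frac{d\eta}{12K^2H}=\frac{\sqrt{d/\varepsilon}}{12K^2H}. \tag{3.2}$$
For bounded $H$, the lower bound is therefore at least of order $(d/\varepsilon)^{3/2}\ell^{-3}$, however the eigenvalues are arranged. If in addition $\bar m\le Cm_{\rm med}$, the two theorems match: $N_{\rm orth}$ is $d\,m_{\rm med}/\varepsilon$ up to constants and powers of $\ell$.

**Remark 3.** The following count explains the choice of $\eta$. Rotations by an angle $\varepsilon$ inside cells of width $\eta$ have about $d^2\eta$ degrees of freedom when the spectrum is evenly spread. One image carries about $d\eta^2\varepsilon^2$ nats about such a rotation, and one label carries about $\varepsilon$. The hardest cells are those for which the two amounts agree.

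## 4. Examples

Let the pixels $s=(s_1,s_2)$ form the torus $\mathbb Z_r^2$, with $r\ge16$ even and $d=r^2$. Put $(D_ax)_s=x_{s+e_a}-x_s$ and $\Delta_a=D_a^\top D_a$ for $a=1,2$, and let $\Delta=\Delta_1+\Delta_2$. Let $w_s=1$ for $0\le s_1<r/2$ and $w_s=-1$ otherwise, and put $W=\operatorname{diag}(w_s)$. Consider the labels
$$Y^{\rm pix}=\operatorname{sign}\sum_sw_sX_s^2,\qquad Y^{\rm edge}=\operatorname{sign}\sum_sw_s(D_2X)_s^2 .$$
The first is the task of [10]. The second asks which half of the image has more edge energy.

Both are realized by a convolutional network with one two-tap filter in direction $e_2$, square activation, sum pooling over each half, and an affine output. The outputs of all such networks lie in a five-dimensional space of functions. It is spanned by the constant and by the sums of $x_s^2$ and of $x_sx_{s+e_2}$ over each half. Empirical risk minimization over these networks therefore needs only $O(\ell/\varepsilon)$ samples, for every $d$ and $\Sigma$.

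### 4.1 Stationary images with a bounded condition number

Let $\Sigma$ commute with translations and have condition number at most $K$. For $Y^{\rm pix}$, the matrix $B$ is a normalized copy of $B_0=\Sigma^{1/2}W\Sigma^{1/2}$, and $\|B_0\|/\|B_0\|_F\le K/\sqrt d$.

Translation by $(r/2,0)$ commutes with every spectral projection $\Pi$ of $\Sigma$ and reverses the sign of $B_0$. Thus $\operatorname{tr}(\Pi B_0)=0$, and Assumption 4 holds. By Theorem 3.3 and (3.2),
$$N_{\rm orth}(P,\varepsilon)\ge c\,(d/\varepsilon)^{3/2}\ell^{-3}\qquad(C/d\le\varepsilon\le\varepsilon_0) \tag{4.1}$$
for every such field. For white noise all $m_j$ equal $d$, and the two theorems give $d^2/\varepsilon$ up to powers of $\ell$. At fixed $\varepsilon$ this recovers the order in [10].

### 4.2 Markov random fields with an inverse-square spectrum

Now let
$$\Sigma=(\kappa I+\Delta)^{-1},\qquad 0<\kappa\le1. \tag{4.2}$$
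The power at frequency $\theta\in[-\pi,\pi]^2$ is of order $1/(\kappa+|\theta|^2)$. We allow $\kappa$ to tend to zero with $d$, so the condition number is unrestricted.

**Theorem 4.1.** *In model (4.2), there are absolute constants $c,C,\varepsilon_0$ such that, for the label $Y^{\rm edge}$ and $C/d\le\varepsilon\le\varepsilon_0$,*
$$c\,\ell^{-3}\Big(\frac d\varepsilon\Big)^{3/2}\le N_{\rm orth}(P,\varepsilon)\le C\,\ell^{2}\Big(\frac d\varepsilon\Big)^{3/2}.$$
*The same holds for $Y^{\rm pix}$, with constants depending on $\kappa$. Moreover, every target satisfying Assumptions 1 and 2 has $N_{\rm orth}(P,\varepsilon)\le C_K\,\ell^2(d/\varepsilon)^{3/2}\log d$.*

In particular, at any fixed small error the complexity of both tasks is $\Theta(d^{3/2})$, with no logarithmic factor.

**Remark 4.** Consider a target $d^{-1/2}\sum_s\phi_s$, where $\phi_s$ is a function with uniformly bounded second derivatives of a fixed-size patch of $(D_1X,D_2X)$ around $s$. This includes pooled convolutional networks on the image gradient with fixed depth and width, bounded weights and tanh activations. We have $\|D_a\Sigma^{1/2}\|\le1$, and each entry lies in boundedly many patches. So the Hessian in $z$ has norm $O(d^{-1/2})$, and Assumptions 1 and 3 hold after rescaling. Under the margin condition, the factor $\log d$ is not needed for these targets.

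Permutation equivariance is much cheaper, and no regularity of the target is required.

**Theorem 4.2.** *Consider model (4.2) and $0<\varepsilon\le1/100$.*

*(i) Every learner that uses $N$ samples can be converted into a permutation equivariant learner that uses $N+C\varepsilon^{-1}\log d$ samples. The latter has risk at most $4\varepsilon$ for every target on which the former has risk at most $\varepsilon$. In particular, $N_{\rm perm}(P,\varepsilon)\le C\varepsilon^{-1}\log d$ for every measurable target.*

*(ii) For $Y=\operatorname{sign}(D_2X)_0$, we have $N_{\rm perm}(P,\varepsilon)\ge\frac12\log_2(d/72)$.*

## 5. Summary

For Gaussian images, the cost of rotation equivariance is governed by the number of covariance eigenvalues that agree to relative precision $(d\varepsilon)^{-1/2}$. At fixed error, white noise gives order $d^2$ and the Markov field gives order $d^{3/2}$. Fully connected networks trained by rotation equivariant methods thus remain at a superlinear disadvantage on correlated images. Permutation symmetry alone forces only a logarithmic one in the Markov model.

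The upper bounds are statistical. They show that no better lower bound follows from equivariance alone, but they do not show that gradient descent or any efficient algorithm attains them. We have not determined the exact power of $\log(1/\varepsilon)$.

## Appendix: Technical proofs

We use three groups of standard facts.

**(F1)** Let $f$ be a function of a standard Gaussian vector, and let $q\ge2$. Then $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ and $\|f-\mathbb Ef\|_q\le C\sqrt q\,\||\nabla f|\|_q$. If $f$ is $L$-Lipschitz, then $\mathbb P(f\le\mathbb Ef-t)\le e^{-t^2/(2L^2)}$. If $f$ is a polynomial of degree two, then $\|f\|_q\le q\|f\|_2$.

**(F2)** Suppose a class of classifiers induces at most $\mathcal N$ labelings on any $2n$ points. Empirical risk minimization on $n$ observations then has expected error at most twice the best error in the class plus $C(1+\log\mathcal N)/n$. This follows from the Vapnik–Chervonenkis relative deviation inequality; see [4, Section 5].

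**(F3)** Suppose an event has probability at least $1/2$ under the joint law of two random elements, and at most $e^{-R}$ under the product of their laws. Then their mutual information is at least $R/2-\log2$. This is Fano's inequality.

### A.1 Proof of Proposition 3.1

Fix $j$, and let $c_1$ be a small absolute constant. Since $\mathbb E\sum_iA_{ji}^2=1$, the choice $I_j=\emptyset$ works when $b_j>c_1n\eta^2$. So assume $b_j\le c_1n\eta^2$. We take $c_0\le1/20$, which gives $n\ge40d$.

*Step 1: concentration.* We have $\mathbf G=n^{-1}\sum_l\lambda_lZ_lZ_l^\top$. Let $\mathbf G_l$ be this sum without its $l$-th term. For $t>0$, put $\zeta=t(1+\mathrm i\eta)$ and
$$s_l=n^{-1}Z_l^\top(\zeta-\mathbf G_l)^{-1}Z_l,\qquad s=n^{-1}\mathbb E\operatorname{tr}(\zeta-\mathbf G)^{-1}.$$
A symmetric rank-one perturbation changes the trace of a resolvent by at most $1/\operatorname{Im}\zeta$ [13, Lemma 2.6]. Hence $|\mathbb Es_l-s|\le1/(nt\eta)$. By the bounded differences inequality applied to the columns of $Z$, the centred $L^4$ norm of $n^{-1}\operatorname{tr}(\zeta-\mathbf G_l)^{-1}$ is at most $C\sqrt d/(nt\eta)$.

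Given $\mathbf G_l$, the variable $s_l$ is a Gaussian quadratic form. Its centred $L^4$ norm is at most
$$Cn^{-1}\|(\zeta-\mathbf G_l)^{-1}\|_F\le C(\sqrt n+\sqrt d/\eta)/(nt).$$
Since $d\eta^2\ge1$, both $1/(n\eta^2)$ and $\sqrt d/(n\eta^2)$ are at most $\alpha$. Therefore
$$|\mathbb Es_l-s|\le\alpha\eta/t,\qquad\|s_l-s\|_4\le C\sqrt\alpha\,\eta/t. \tag{A.1}$$

The kernels of $\mathbf G$ and $\mathbf G_l$ have dimension at least $n-d$. So $-\operatorname{Im}s_l$ is at least $\eta/(2nt)$ times a $\chi^2_{n-d}$ variable, and
$$\|1/\operatorname{Im}s_l\|_2\le Ct/\eta,\qquad-\operatorname{Im}s\ge\eta/(4t). \tag{A.2}$$

*Step 2: the centre of the window.* Write $\zeta s=1+q$, where $q=n^{-1}\mathbb E\sum_i\hat\lambda_i/(\zeta-\hat\lambda_i)$. Each summand has modulus at most $2/\eta$, so $|q|\le2\alpha$. Put
$$v=-\operatorname{Im}q=\frac1n\,\mathbb E\sum_i\frac{\hat\lambda_i\,t\eta}{|\zeta-\hat\lambda_i|^2}\ \ge0. \tag{A.3}$$
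Then $1/(1+q)=p+\mathrm ip'$, with $|p-1|\le4\alpha$ and $0\le p'\le2v$. Thus $\omega=1/s$ satisfies
$$\operatorname{Re}\omega=t(p-\eta p')\in[t/2,2t],\qquad\operatorname{Im}\omega=t(\eta p+p').$$
By continuity, we can fix $t$ so that $\operatorname{Re}\omega=\lambda_j$. Then $\omega=\lambda_j(1+\mathrm ih)$, with $\eta\le h\le C(\eta+v)$.

Let $I_j$ consist of the cell containing $t$ and the two cells on each side of it. Then
$$[t(1-\eta),t(1+\eta)]\subset I_j\subset[te^{-3\eta},te^{3\eta}].$$

*Step 3: the number of sample eigenvalues.* The Sherman–Morrison formula gives
$$n^{-1}Z_l^\top(\zeta-\mathbf G)^{-1}Z_l=s_l/y_l,\qquad y_l=1-\lambda_ls_l. \tag{A.4}$$
Multiply by $\lambda_l$, sum over $l$, and take imaginary parts and expectations. This yields
$$nv=\sum_l\mathbb E\big[\operatorname{Im}y_l/|y_l|^2\big].$$
Let $y_l^0=1-\lambda_ls$. From $|y_l^0|^2\le2|y_l|^2+2|y_l-y_l^0|^2$ and $\operatorname{Im}y_l>0$,
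$$\frac{\operatorname{Im}y_l}{|y_l|^2}\le\frac2{|y_l^0|^2}\Big(\operatorname{Im}y_l+\frac{|y_l-y_l^0|^2}{\operatorname{Im}y_l}\Big).$$
Put $\rho=\lambda_l/\lambda_j$. By (A.1), (A.2) and the Cauchy–Schwarz inequality, the expectation of the right side is at most
$$\frac{C\lambda_l|\operatorname{Im}s|}{|1-\lambda_ls|^2}=\frac{C\lambda_l\operatorname{Im}\omega}{|\omega-\lambda_l|^2}=\frac{Ch\rho}{(1-\rho)^2+h^2}\le\frac{C'h}{\eta^2+\log^2\rho}.$$
The last step uses $(1-\rho)^2/\rho\ge\log^2\rho$ and $h\ge\eta$, separately for $\rho\le e$ and $\rho>e$.

Hence $v\le C(\eta+v)b_j/(n\eta^2)$. For small $c_1$, the term containing $v$ can be absorbed, and
$$v\le Cb_j/(n\eta). \tag{A.5}$$
Each $\hat\lambda_i\in I_j$ contributes at least $c/\eta$ to the sum in (A.3). This proves the first claim.

*Step 4: the mass outside the window.* The function
$$\chi(x)=\frac{t^2\eta^2}{|\zeta-x|^2}=\operatorname{Re}\frac{\mathrm it\eta}{\zeta-x}$$
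takes values in $[0,1]$ and is at most $1/2$ outside $I_j$. Put $g(y)=\mathrm it\eta\,y/(1-\lambda_jy)$. Since $Z_j$ lies in the range of $\mathbf G$, (A.4) gives $\sum_iA_{ji}^2\chi(\hat\lambda_i)=\operatorname{Re}g(s_j)\ge0$. Consequently
$$\mathbb E\sum_{i:\hat\lambda_i\notin I_j}A_{ji}^2\le2\{1-\mathbb E\operatorname{Re}g(s_j)\}.$$

The value $g(s)=1/(p+p'/\eta)$ is real and lies between $1-4\alpha-2v/\eta$ and $2$. Also
$$g(s_j)=g(s)+\frac{a\xi}{1-\xi},\qquad \xi=\frac{\lambda_j(s_j-s)}{y_j^0},\qquad a=\frac{\mathrm it\eta}{\lambda_jy_j^0}.$$
Here $|y_j^0|=h/\sqrt{1+h^2}\ge\eta/2$. So $|a|\le4$, and (A.1) gives $|\mathbb E\xi|+\mathbb E|\xi|^2\le C\alpha$.

For a large enough absolute $C$,
$$\operatorname{Re}g(s_j)\ge g(s)+\operatorname{Re}(a\xi)-C|\xi|^2 .$$
For $|\xi|\le1/2$, this follows by expanding the fraction. For $|\xi|>1/2$, the right side is negative and the left side is not. Taking expectations and using (A.5) proves the second claim. ∎

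### A.2 Proof of Theorem 3.2

Let $n_k$ be the number of eigenvalues of $\Sigma$ in cell $k$. If $\lambda_j$ lies in that cell, then $b_j\le C\sum_{k'}n_{k'}/(1+(k-k')^2)$. Therefore
$$\max_jb_j\le Cm_{\max},\qquad\sum_jb_j\le C\sum_kn_k^2=Cd\bar m .$$
Let $m_\star=m_{\max}$, or $m_\star=\bar m$ under Assumption 3. In both cases $\sum_j\Gamma_{jj}b_j\le Cm_\star$. The conditions of Proposition 3.1 hold, and $\mathbb E|\mathcal P|\le Cd\bar m$.

*Step 1: approximating the scores.* Let $\tilde A$ agree with $A$ on $\mathcal P$ and vanish elsewhere. Replacing $Z_j$ by $-Z_j$ preserves both the law of $Z$ and the matrix $\mathbf G$, and it changes the sign of row $j$ of $A-\tilde A$. Hence $\mathbb E(A-\tilde A)(A-\tilde A)^\top$ is diagonal. Proposition 3.1 now gives
$$\mathbb E\|\Gamma^{1/2}(A-\tilde A)\|_F^2\le C\Big(\alpha+\frac{m_\star}{n\eta^2}\Big)=\frac{C\varepsilon^2}n\Big\{\Big(\frac d\varepsilon\Big)^{3/2}+\frac{dm_\star}\varepsilon\Big\}=:\nu^2 .$$

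By (3.1) and the standard bound on the singular values of a Gaussian matrix, $I/2\preceq AA^\top\preceq2I$ with probability at least $1-2e^{-cn}$. Fix a first half of the sample for which this holds.

Split $\tilde A$ into five matrices, according to which of the five cells of $I_j$ contains $\hat\lambda_i$. After reordering rows and columns, each is block diagonal, and its blocks are submatrices of $A$. Thus $\|\tilde A\|\le5\sqrt2<8$.

Choose $L\in\mathcal L$ with $\|L-\tilde A\|\le\tau$, and put $R=(A-L)A^{-1}$. Then $L\hat z=z-Rz$, $\|I-R\|\le8\sqrt2$, and
$$\delta:=\|\Gamma^{1/2}R\|_F\le\sqrt2\,\big(\|\Gamma^{1/2}(A-\tilde A)\|_F+\tau\big).$$

*Step 2: approximating the target.* In this step, expectations are over the test point. Write $F(z)=F_0(z)+\gamma^\top z$, with $\mathbb E\nabla F_0(z)=0$, and let $J(z)=F_0(z-Rz)-F_0(z)$. The function
$$F_0(L\hat z)+\gamma^\top A\hat z-\mathbb EJ=F(z)+J(z)-\mathbb EJ$$
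differs from $F(L\hat z)$ by an affine function of $\hat z$. So its sign belongs to the class in Algorithm 1. We have
$$\nabla J(z)=(I-R)^\top\{\nabla F_0(z-Rz)-\nabla F_0(z)\}-R^\top\nabla F_0(z).$$

By Assumption 1, the first term has length at most $C|\Gamma^{1/2}Rz|$. The second term has mean zero, and its Jacobian has Frobenius norm at most $\delta$ everywhere. Thus $|\Gamma^{1/2}Rz|$ and $|R^\top\nabla F_0(z)|$ are both $\delta$-Lipschitz, with $L^2$ norm at most $\delta$. Applying (F1) twice gives $\|J-\mathbb EJ\|_q\le Cq\delta$.

With $q=4\ell$, Markov's inequality shows that $|J-\mathbb EJ|\le C\ell\delta$ with probability at least $1-\varepsilon^4$. By Assumption 2, the class therefore contains a classifier with error at most $CK\ell\delta+\varepsilon^4$.

*Step 3: selection.* A volume argument gives $|\mathcal L|\le(17/\tau)^{|\mathcal P|}$. For fixed $F$ and $L$, the affine parameters induce at most $(2n+1)^{d+1}$ labelings of $2n$ points. Apply (F2), and then average over the first half of the sample. The risk is at most
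$$CK\ell(\nu+\tau)+2\varepsilon^4+2e^{-cn}+\frac Cn\big\{d\bar m\log(17/\tau)+d\log n+\log|\mathcal F|\big\}.$$
Choose $\tau=c\varepsilon/\ell$ with $c$ small, and then take the constant in the condition on $n$ large. The displayed bound is then at most $\varepsilon$. ∎

### A.3 Proof of Theorem 3.3

We first show that distinct quadratic forms have noticeably different signs, even when they are very close. Write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product.

**Lemma A.1.** *Let $B_0\ne B_1$ be symmetric. Put $H=B_1-B_0$, $B_t=B_0+tH$ and $Q_t=z^\top B_tz$. Suppose that, for all $t\in[0,1]$,*
$$\|B_t\|\le c_2,\quad\tfrac12\le\|B_t\|_F\le2,\quad|\operatorname{tr}B_t|\le1,\quad|\langle H,B_t\rangle|\le\tfrac12\|H\|_F\|B_t\|_F,$$
*where $c_2$ is a small absolute constant. Then $p=\mathbb P(Q_0Q_1<0)$ satisfies $p\log(e/p)\ge c\|H\|_F$.*

*Moreover, $z^\top Bz$ has density bounded by an absolute constant whenever $B$ is symmetric with $\|B\|\le1/8$ and $\|B\|_F\ge1/2$.*

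*Proof.* Let $\beta_j$ be the eigenvalues of a matrix $B$ as in the last sentence. By concavity of the logarithm, the characteristic function of $z^\top Bz$ satisfies
$$|\varphi(u)|=\prod_j(1+4u^2\beta_j^2)^{-1/4}\le(1+u^2/16)^{-4}. \tag{A.6}$$
This proves the density bound.

Let $G=Q_1-Q_0$ and $\sigma^2=\|H\|_F^2+(\operatorname{tr}H)^2$, so that $\|G\|_2^2\le2\sigma^2$. Let $\varphi_t$ be the characteristic function of $Q_t$, and put $V=(I-2\mathrm iuB_t)^{-1}$. Gaussian integration gives
$$\mathbb E[G^2e^{\mathrm iuQ_t}]=\varphi_t(u)\Big[\{\operatorname{tr}H+2\mathrm iu\operatorname{tr}(HB_tV)\}^2+2\operatorname{tr}(HVHV)\Big]. \tag{A.7}$$
Since $\|V\|\le1$, its modulus is at most $C\sigma^2(1+u^2)^{-3}$ by (A.6).

Let $(\tilde Q,\tilde G)$ be a Gaussian pair with the same mean and covariance as $(Q_t,G)$. The analogue of (A.7) for this pair has $I$ in place of $V$, and $\exp(\mathrm iu\operatorname{tr}B_t-u^2\|B_t\|_F^2)$ in place of $\varphi_t(u)$. For each $u$, both replacements have errors tending to zero as $c_2\to0$, uniformly over the admissible matrices and the dimension. By dominated convergence and Fourier inversion,
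$$\Psi(t):=\frac1\pi\int_{\mathbb R}\mathbb E[G^2e^{\mathrm iuQ_t}]\,du=2f_{\tilde Q}(0)\,\mathbb E[\tilde G^2\mid\tilde Q=0]+o(1)\sigma^2,$$
where $f_{\tilde Q}$ is the density of $\tilde Q$ and $o(1)\to0$ uniformly as $c_2\to0$.

The hypotheses give $f_{\tilde Q}(0)\ge c$. The conditional variance of $\tilde G$ is at least $\frac32\|H\|_F^2$, and its conditional mean is within $\|H\|_F$ of $\operatorname{tr}H$. So its conditional second moment is at least $\sigma^2/2$. Hence $\Psi(t)\ge c\sigma^2$ when $c_2$ is small.

The identity $|y|=\pi^{-1}\int_{\mathbb R}(1-\cos uy)u^{-2}\,du$, Taylor's formula in $t$, and Fubini's theorem give
$$\mathbb E\big(|Q_0|+|Q_1|-|Q_0+Q_1|\big)=\int_0^1\min(t,1-t)\Psi(t)\,dt\ge c\sigma^2 .$$
The variable on the left is at most $|G|\mathbf 1\{Q_0Q_1<0\}$. By Hölder's inequality and (F1) with $q=2\log(e/p)$, its mean is at most $C\sigma p\log(e/p)$. Since $\sigma\ge\|H\|_F$, the lemma follows. ∎

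For the theorem, work in the eigenbasis of $\Sigma$. Put $m=m_{\rm med}$ and $\delta=C_1\varepsilon\ell$, where the absolute constant $C_1$ is fixed in Step 2. By the choice of $\varepsilon_0$ and $C$ in the theorem, we may assume that $\eta$, $K/\sqrt d$, $K/m$ and $\ell\delta/\sqrt\varepsilon$ are as small as we wish.

*Step 1: a prior on rotations.* Let $S$ be a block diagonal antisymmetric matrix, with one block for each cell. Blocks of size $n_k<m$ are zero. In the remaining blocks, the entries above the diagonal are independent $N(0,\sigma_k^2)$, with $\sigma_k^2=\delta^2/(64n_k)$.

Each block has expected norm at most $2\sqrt{2n_k}\,\sigma_k<\delta/2$, and there are at most $d/m$ nonzero blocks. Hence $\mathbb P(\|S\|\le\delta)\ge2^{-d/m}$. The prior $\mu$ is the law of $S$ conditioned on this event.

Let $\Pi_k$ be the projection onto block $k$, and put $[S,B]=SB-BS$. Before conditioning, a direct computation gives
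$$\mathbb E\|[S,B]\|_F^2=2\sum_{k:n_k\ge m}\sigma_k^2\Big\{(n_k-1)\|\Pi_kB\|_F^2+\|\Pi_kB\Pi_k\|_F^2-(\operatorname{tr}\Pi_kB)^2\Big\}.$$
The traces vanish by Assumption 4, and $\sum_{k:n_k\ge m}\|\Pi_kB\|_F^2\ge1/2$ by the definition of $m$. So this expectation is at least $\delta^2/128$.

Fix any matrix $M$. The variable $\|[S,B]-M\|_F$ has second moment at least $\delta^2/128$, because $[S,B]$ is centred. As a function of the underlying standard Gaussians, it has Lipschitz constant at most $K\delta/(2\sqrt{dm})$. By (F1), its mean is at least $\delta/12$, and
$$\mu\big(\|[S,B]-M\|_F\le\delta/24\big)\le2^{d/m}\exp\Big(-\frac{dm}{288K^2}\Big)\le\exp\Big(-\frac{dm}{576K^2}\Big). \tag{A.8}$$

*Step 2: one classifier cannot fit many rotations.* For $\|S\|\le\delta$, let $P_S$ be the law of $(e^SX,Y)$. Standardize its input with the fixed matrix $\Sigma^{-1/2}$. The result is $z'=Tz$, where $T=\Sigma^{-1/2}e^S\Sigma^{1/2}$. Thus $z'\sim N(0,\Omega)$ with $\Omega=TT^\top$, and
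$$Y=\operatorname{sign}(z'^\top B_Sz'),\qquad B_S=T^{-\top}BT^{-1}.$$
On each block, $\Sigma$ is within a factor $e^\eta$ of a scalar, and $\|e^S-I\|\le\delta$. Hence $\|T-e^S\|\le C\eta\delta$. It follows that
$$\|B_S-B-[S,B]\|_F\le C\delta(\eta+\delta),\qquad\big|\|B_S\|_F-1\big|\le C\eta\delta. \tag{A.9}$$
Since $\operatorname{tr}B=0$ and $\sqrt d\,\eta=\varepsilon^{-1/2}$, it also follows that
$$\|\Omega-I\|_F+|\operatorname{tr}B_S|+|\operatorname{tr}(B\Omega)|\le C\delta/\sqrt\varepsilon\le1/(2\ell). \tag{A.10}$$

Let $\mathcal R$ be the density of $N(0,I)$ with respect to $N(0,\Omega)$, and let $1+\omega_j$ be the eigenvalues of $\Omega$. Under $N(0,\Omega)$,
$$\mathbb E\,\mathcal R^\ell=\prod_j(1+\omega_j)^{\ell/2}(1+\ell\omega_j)^{-1/2}\le\exp(\ell^2\|\Omega-I\|_F^2/2)\le e .$$
By Hölder's inequality, an event of probability at most $2\varepsilon$ under $N(0,\Omega)$ has probability at most $15\varepsilon$ under $N(0,I)$.

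Suppose that one classifier has error at most $2\varepsilon$ under both $P_S$ and $P_{S'}$. Under $N(0,I)$, the quadratic forms of $B_S$ and $B_{S'}$ then have opposite signs with probability $p\le30\varepsilon$. In particular, $p\log(e/p)\le30\varepsilon\ell$. We claim that
$$\|[S,B]-[S',B]\|_F\le\delta/24 .$$

Otherwise, by (A.9), $H=B_{S'}-B_S$ satisfies $\delta/48\le\|H\|_F\le C\delta$. Also, for $t\in[0,1]$,
$$|\langle H,B_S+tH\rangle|\le\tfrac12\big|\|B_{S'}\|_F^2-\|B_S\|_F^2\big|+\tfrac12\|H\|_F^2\le C\delta(\eta+\delta).$$
Together with (A.10) and $\|B_S\|,\|B_{S'}\|\le2K/\sqrt d$, this verifies the hypotheses of Lemma A.1. The lemma gives $30\varepsilon\ell\ge c\delta/48$, which is false for a large enough $C_1$. The claim follows.

By (A.8), every fixed classifier $g$ therefore satisfies
$$\mu\{S:P_S(g(X)\ne Y)\le2\varepsilon\}\le\exp\{-dm/(576K^2)\}. \tag{A.11}$$

*Step 3: the information in the sample.* Draw $S\sim\mu$, and then a sample $\mathcal D$ of size $n$ from $P_S$. Let $\theta$ be $\operatorname{tr}(B\Omega)$ rounded to a multiple of $\delta$. By (A.10), the entropy of $\theta$ is at most $C\ell$.

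Given $\theta$, the images carry information about $S$ at most
$$n\,\mathbb E\,\mathrm{KL}\big(N(0,\Omega)\,\|\,N(0,I)\big)\le Cn\delta^2/\varepsilon\le Cn\varepsilon\ell^2 .$$

For the labels, compare $Y=\operatorname{sign}(z^\top Bz)$ with $\operatorname{sign}(z'^\top Bz'-\theta)$, which is a function of the image and $\theta$. Since $\|T^\top BT-B\|_F\le C\delta$, the two arguments differ by a polynomial of degree two in $z$ with $L^2$ norm at most $C\delta$. By (F1) and the density bound in Lemma A.1, the signs disagree with probability at most $C\varepsilon\ell^2\le1/2$. So each label has entropy at most $C\varepsilon\ell^3$ given its image and $\theta$. Altogether,
$$I(S;\mathcal D)\le C\ell+Cn\varepsilon\ell^3 .$$

*Step 4: conclusion.* Suppose a rotation equivariant learner has risk at most $\varepsilon$ on $P$. It has the same risk on every $P_S$, so its output has error at most $2\varepsilon$ with probability at least $1/2$. By (A.11), (F3) and data processing,
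$$\frac{dm}{1152K^2}-\log2\le C\ell+Cn\varepsilon\ell^3 .$$
Since $\ell\le\log d$ and $d$ is large, this gives $n\ge c\,dm/(\varepsilon\ell^3)$. ∎

### A.4 Proof of Theorem 4.1

*The spectrum.* The eigenvalues of $\Delta$ are the values of $U(\theta)=4-2\cos\theta_1-2\cos\theta_2$ on the grid $(2\pi/r)\mathbb Z_r^2$. If two eigenvalues of $\Sigma$ share a cell, the corresponding values of $U$ differ by at most $9\eta$.

Let $\theta,\theta'$ be independent and uniform on $[0,2\pi)^2$. Rounding to the grid produces uniform grid points and changes $U$ by at most $4\pi/r\le4\pi\eta$. So, with $h=35\eta$,
$$\bar m\le d\,\mathbb P(|U(\theta)-U(\theta')|\le h),\qquad m_{\max}\le d\sup_a\mathbb P(|U(\theta)-a|\le h).$$
The characteristic function of $U(\theta)$ has modulus $J_0(2u)^2\le C/(1+|u|)$, where $J_0$ is the Bessel function. Esseen's inequality states that $\sup_a\mathbb P(|V-a|\le h)\le Ch\int_{|u|\le1/h}|\mathbb Ee^{\mathrm iuV}|\,du$ for every real random variable $V$. It gives
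$$\bar m\le Cd\eta=C\sqrt{d/\varepsilon},\qquad m_{\max}\le C\sqrt{d/\varepsilon}\,\log d. \tag{A.12}$$

*The edge task.* The matrix $\Delta_2$ commutes with $W$ and with $\Sigma$. So $B$ is a normalized copy of $B_0=RWR$, where $R=(\Delta_2\Sigma)^{1/2}$. We have $\Delta_2/9\preceq R^2\preceq I$. Therefore $\|B_0\|\le1$ and
$$\|B_0\|_F^2=\operatorname{tr}(R^2WR^2W)\ge\operatorname{tr}(\Delta_2^2)/81=6d/81 .$$
The translation argument of Section 4.1 shows that $B$ is balanced. Thus Assumption 4 holds with $K=4$.

Since $2-2\cos(2\pi k/r)\ge16k^2/r^2$ for $|k|\le r/2$, at most $(1+r/16)^2\le d/64$ eigenvalues of $\Delta$ lie below $1/64$. They carry weight at most $1/4$. The remaining eigenvalues of $\Sigma$ lie in $[1/9,64]$. Theorem 3.3 and (3.2) now give the lower bound for $Y^{\rm edge}$.

For $Y^{\rm pix}$, the lower bound is (4.1), since the condition number is at most $9/\kappa$. All the upper bounds follow from Theorem 3.2, Remark 1 and (A.12). ∎

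### A.5 Proof of Theorem 4.2

(i) We recover the grid by searching over neighbourhoods, a method used for general Gaussian graphical models in [11]. Put $\beta=1/(4+\kappa)$. For a pixel $s$ and a set $\mathcal S$ of four other pixels, consider the residual $X_s-\beta\sum_{t\in\mathcal S}X_t$.

If $\mathcal S$ is the true neighbourhood of $s$, the residual equals $\beta(\Sigma^{-1}X)_s$. It has variance $\beta$ and is independent of all other pixels. Any other choice of $\mathcal S$ adds an independent term $\beta a^\top X$ with $|a|^2\ge2$. Since $\Sigma\succeq I/9$, the variance is then at least $\beta(1+2/45)$.

For each pixel, select the set with the smallest empirical mean squared residual. By chi-square concentration and a union bound over at most $d^5$ pairs $(s,\mathcal S)$, this recovers the whole graph from $C\log(d/\varepsilon)$ images, with probability at least $1-\varepsilon$. The guarantee holds whatever permutation was applied to the pixels.

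The recovered graph has $8d$ isomorphisms onto the torus, and one of them restores the true layout. Train the given learner on $N$ fresh observations under each of these layouts. Then select among the $8d$ classifiers on $C\varepsilon^{-1}\log d$ further observations. By (F2), the total risk is at most $\varepsilon+2\varepsilon+\varepsilon$.

Applying one uniformly random permutation to all training and test inputs at the start makes this procedure permutation equivariant and preserves the bound. The last assertion of (i) follows by starting from the learner that always outputs the target.

(ii) Let $\xi_s$ be $(D_2X)_s$ scaled to unit variance. Since $D_2\Sigma D_2^\top\preceq I$ and $\operatorname{Var}(D_2X)_s\ge2/9$, the covariance matrix of $(\xi_s)$ has norm at most $9/2$. Hence every classifier $g$ satisfies $\sum_s(\mathbb E\,g(X)\xi_s)^2\le9/2$.

If $g(X)$ differs from $\operatorname{sign}\xi_s$ with probability at most $2\varepsilon$, then
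$$\mathbb E\,g(X)\xi_s\ge\sqrt{2/\pi}-2\sqrt{2\varepsilon}>1/2 .$$
This can happen for at most $18$ pixels $s$.

Translations preserve the law of $X$, so a permutation equivariant learner has the same risk for all $d$ labels $\operatorname{sign}\xi_s$. Choose $s$ uniformly. The images are independent of $s$, and $n$ labels carry at most $n\log2$ nats. If the risk is at most $\varepsilon$, (F3) gives $n\log2\ge\frac12\log(d/18)-\log2$, which is the claim. ∎
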